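# Sharp bounds and rigidity for the effective mass of poroelastic bodies with a straight clamped–free junction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eliminating the mechanical unknowns from Biot's equations leaves a diffusion equation with a nonlocal storage operator, the effective mass. We study its spectrum for a homogeneous isotropic Lipschitz body in two or three dimensions in which some flat clamped face meets a flat traction-free face. The spectrum always contains
$$\Big[s_0+\frac{\alpha^2}{\lambda+3\mu},\ s_0+\frac{\alpha^2}{\lambda+\mu}\Big].$$
The left endpoint is the coercivity constant if and only if the clamped boundary lies in one hyperplane. The right endpoint is the norm in two dimensions; in three dimensions it is the norm if and only if the normals of the free boundary are all parallel. When either condition fails, an infinite-dimensional spectral subspace lies beyond the corresponding endpoint. For planar bodies of this class clamped along a line, the spectrum is therefore exactly this interval, whatever their shape. For these bodies we also obtain, in closed form, the best heat-equation model and the optimal parameter of the time-continuous fixed-stress iteration.

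## 1. Introduction

In quasi-static poroelasticity, the fluid stored at a point depends on the pressure throughout the body, because the skeleton deforms as a whole. Solving for the displacement turns Biot's system into a single equation $M\dot p-\kappa_p\Delta p=m$ with a nonlocal operator $M$ [15].

Lee [8] calls $M$ the effective mass and bases an error analysis for distributed optimal control on the bound
$$(Mq,q)\ge\Big(s_0+\frac{\alpha^2}{\lambda+C_D^2}\Big)\|q\|_0^2. \tag{1.1}$$
Here $C_D$ is an unspecified bound for a right inverse of the divergence. For a square clamped on one side, [8] also computes the smallest eigenvalue of the discrete effective mass on one mesh. The two ends of the spectrum of $M$ likewise govern the fixed-stress iteration, where they have been estimated, fitted or computed numerically [16, 17]. This suggests a question. *What is the best constant in (1.1), and which ways of holding a body make it largest?*

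The question belongs to the theory of the Cosserat spectrum. For smooth bodies, the displacement and traction problems were studied by Mikhlin [12] and Kozhevnikov [6]. For fully clamped polygons, Costabel, Crouzeix, Dauge and Lafranche [4] found the essential spectrum. Liu recently determined the inf-sup constant of regular polygons [9] and gave verified bounds for other polygons [10], again with the whole boundary clamped. For mixed boundary conditions, the related dev-div inequality is proved in [1] with an unspecified constant. We know of no earlier characterization of the mixed boundary conditions that give the best constants.

We prove the following for Lipschitz bodies with at least one straight clamped–free junction (Assumption J below).

1. The best constant in (1.1) is at most $s_0+\alpha^2/(\lambda+3\mu)$. Equality holds exactly when the clamped boundary lies in a hyperplane.
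2. The norm of $M$ is at least $s_0+\alpha^2/(\lambda+\mu)$. Equality always holds in the plane. In space it holds exactly when the normals of the free boundary are all parallel.
3. Any violation of these conditions, however small or remote, produces an infinite-dimensional spectral subspace beyond the threshold. If the condition still holds locally, this subspace is spanned by eigenfunctions whose eigenvalues converge to the threshold.
4. For planar bodies clamped along a line, including the square of [8], the whole spectrum is explicit. This gives shape-independent constants for the fixed-stress iteration, for a reduced pressure-tracking problem, and for the discrete effective mass of [8].

The main step is the necessity of the geometric conditions. A flat face carries an infinite family of elastic fields that is exactly neutral at the threshold. By a Runge argument, these fields can imitate a chosen disturbance on any other piece of the boundary. They may be very large near the flat face, but that region contributes nothing to the relevant quadratic form.

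Section 2 reduces $M$ to a parameter-free operator. Section 3 proves the bounds for flat boundaries and the inclusion of the interval. Section 4 contains the rigidity argument and the main result, Theorem 4.5. Sections 5 and 6 treat the control problem and the finite element discretization.

## 2. Problem formulation

### 2.1. Notation and geometric assumptions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with outer normal $n$. The clamped part $\Gamma_D$ and the free part $\Gamma_N$ are disjoint relatively open subsets of $\partial\Omega$ that cover it up to surface measure zero. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, $\|\cdot\|_k$ for the $H^k(\Omega)$ norm, and $\varepsilon(v)$ for the symmetric gradient. Set
$$V=\{v\in H^1(\Omega)^d: v|_{\Gamma_D}=0\},\qquad a(u,v)=2(\varepsilon(u),\varepsilon(v)),\qquad |v|_a^2=a(v,v).$$

The following assumption is in force throughout.

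**Assumption J.** There are Cartesian coordinates, with $x_1+ix_2=re^{i\vartheta}$, and a ball $B_0$ centered at the origin, in which $\Omega$ is a wedge $\{r>0,\ 0<\vartheta<\theta\}$ with $0<\theta<2\pi$. Within $B_0$, the face $\vartheta=0$ belongs to $\Gamma_N$ and the face $\vartheta=\theta$ belongs to $\Gamma_D$.

The angle $\theta=\pi$ is allowed, and nothing is required outside $B_0$. The assumption holds for every Lipschitz polygon or polyhedron with connected boundary on which both boundary parts are nonempty and resolved by a mesh. By Korn's inequality, $|\cdot|_a$ is equivalent to $\|\cdot\|_1$ on $V$.

Two geometric conditions will appear.

- **(D)** $\Gamma_D$ is contained in a hyperplane (a line if $d=2$).
- **(N)** Either $d=2$, or $d=3$ and $n=\pm\nu$ almost everywhere on $\Gamma_N$ for a fixed vector $\nu$.

We say that (D) holds *locally* if every point of $\overline\Omega$ has an open neighborhood $U$ such that (D) holds with $\Gamma_D\cap U$ in place of $\Gamma_D$. We use the same convention for (N).

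### 2.2. The effective mass and the Cosserat operator

The coefficients $\lambda,\mu,\alpha,\kappa_p>0$ and $s_0\ge0$ are constant. For $p\in L^2(\Omega)$, let $\mathcal Up\in V$ solve
$$\mu\, a(\mathcal Up,v)+\lambda(\operatorname{div}\mathcal Up,\operatorname{div}v)=\alpha(p,\operatorname{div}v)\qquad\forall v\in V. \tag{2.1}$$
The associated total pressure is $\mathcal P_Tp=\alpha p-\lambda\operatorname{div}\mathcal Up$. The effective mass form of [8] is $(Mp,q)$, where
$$Mp=(s_0+\lambda^{-1}\alpha^2)p-\lambda^{-1}\alpha\,\mathcal P_Tp=s_0p+\alpha\operatorname{div}\mathcal Up .$$
Define $Z:L^2(\Omega)\to V$ by $a(Zq,v)=(q,\operatorname{div}v)$ for all $v\in V$, and put $S=\operatorname{div}Z$.

**Lemma 2.1.** *The operator $S$ is bounded, self-adjoint and nonnegative on $L^2(\Omega)$, with*
$$(Sq,q)^{1/2}=\sup_{0\ne v\in V}\frac{(q,\operatorname{div}v)}{|v|_a},\qquad \|S\|=\sup_{0\ne v\in V}\frac{\|\operatorname{div}v\|_0^2}{|v|_a^2}. \tag{2.2}$$
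*Moreover,*
$$M=\Phi(S),\qquad \Phi(t)=s_0+\frac{\alpha^2t}{\mu+\lambda t}.$$

*Proof.* The operator $Z$ is the Hilbert space adjoint of $\operatorname{div}:(V,a)\to L^2(\Omega)$, which gives the first assertions. By (2.1), $\zeta=\operatorname{div}\mathcal Up$ satisfies $\mu\zeta=S(\alpha p-\lambda\zeta)$. Hence $\zeta=\alpha(\mu+\lambda S)^{-1}Sp$. ∎

The function $\Phi$ is strictly increasing on $[0,\infty)$. We denote the extremes of the spectrum $\sigma(M)$ by $c_{\min}$ and $c_{\max}$, so that $c_{\min}$ is the best constant in (1.1). We also set
$$c_{\rm cl}=\Phi(\tfrac13)=s_0+\frac{\alpha^2}{\lambda+3\mu},\qquad c_{\rm fr}=\Phi(1)=s_0+\frac{\alpha^2}{\lambda+\mu}.$$
The numbers $\frac13$ and $1$ correspond to the classical unphysical values $\lambda=-3\mu$ and $\lambda=-\mu$, at which the displacement and traction boundary conditions lose ellipticity [6, 12].

## 3. Spectral bounds

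### 3.1. A flat clamped boundary

The first lemma is a form of the classical half-space computation for the Cosserat problem.

**Lemma 3.1.** *For each hyperplane $H$ there is a continuous linear map $R_H:L^2(\mathbb R^d)\to H^1_{\rm loc}(\mathbb R^d)^d$ such that $v=R_Hq$ vanishes on $H$ and satisfies, with norms in $L^2(\mathbb R^d)$,*
$$\operatorname{div}v=q,\qquad \|\nabla v\|^2\le2\|q\|^2,\qquad 2\|\varepsilon(v)\|^2\le3\|q\|^2 .$$
*Consequently, (D) implies $S\ge\frac13$.*

*Proof.* Let $H=\{y=0\}$ with $y=x_d$. The two half-spaces are treated separately, so consider $y>0$. Take the Fourier transform in the other variables, with frequency $\xi$, and put $k=|\xi|$. Assume first that $\hat q$ is smooth and compactly supported in $\{\xi\ne0,\ y>0\}$.

For each $\xi$, split $\hat q=\hat q_0+\hat q_1$, where $\hat q_1$ is the orthogonal projection onto $e^{-ky}$ in $L^2(0,\infty)$. Define
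$$\hat\psi_0(\xi,y)=\int_0^y\frac{\sinh k(y-s)}{k}\,\hat q_0(\xi,s)\,ds,\qquad \hat\psi_1=-\hat q_1/k .$$
Then $\Delta\psi_0=q_0$, and $\nabla\psi_0=0$ on $H$. Since $\hat q_0\perp e^{-ky}$, the function $\hat\psi_0$ decays exponentially in $y$. Also $\Delta\psi_1=0$ and $\partial_y\psi_1=q_1$.

The field $v=\nabla\psi_0+y\nabla\psi_1$ therefore decays rapidly, vanishes on $H$, and satisfies
$$\operatorname{div}v=q,\qquad \Delta v=\nabla(q_0+2q_1).$$
Integration by parts in the half-space gives
$$\|\nabla v\|^2=\|q_0\|^2+2\|q_1\|^2,\qquad 2\|\varepsilon(v)\|^2=\|\nabla v\|^2+\|q\|^2 .$$
These identities imply the bounds. Poincaré's inequality on slabs extends the map to all $q$ by density.

If $\Gamma_D\subset H$, extend $q\in L^2(\Omega)$ by zero. Then $R_Hq|_\Omega\in V$, and (2.2) gives $(Sq,q)\ge\frac13\|q\|_0^2$. ∎

### 3.2. Parallel free faces

For $d=3$ put
$$D(v)=\int_\Omega(\partial_1v_1\,\partial_2v_2-\partial_2v_1\,\partial_1v_2).$$
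Expanding the squares shows that, for all $v\in H^1(\Omega)^3$,
$$\begin{aligned}|v|_a^2-\|\operatorname{div}v\|_0^2={}&\|\partial_1v_1+\partial_2v_2-\partial_3v_3\|_0^2+\|\partial_1v_2-\partial_2v_1\|_0^2\\&+4\|\varepsilon_{13}(v)\|_0^2+4\|\varepsilon_{23}(v)\|_0^2-4D(v).\end{aligned} \tag{3.1}$$
If $v_2$ is smooth on $\overline\Omega$, then
$$D(v)=\int_{\partial\Omega}v_1\,(n_1\partial_2v_2-n_2\partial_1v_2). \tag{3.2}$$

**Lemma 3.2.** *Let $v\in H^1(\Omega)^d$. If $d=3$, suppose that for some fixed $\nu$ we have $v=0$ or $n=\pm\nu$ at almost every boundary point. Then $\|\operatorname{div}v\|_0\le|v|_a$. Consequently, (N) implies $S\le1$.*

*Proof.* For $d=2$ we have $(\operatorname{tr}\varepsilon)^2\le2|\varepsilon|^2$ pointwise. For $d=3$ choose coordinates with $\nu=e_3$. Keep $v_1$ fixed and approximate $v_2$ in $H^1(\Omega)$ by smooth functions. Formula (3.2) gives $D(v)=0$, and (3.1) gives the inequality. The last statement follows from (2.2). ∎

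### 3.3. The spectrum generated by a junction

We build singular sequences from wedge solutions, as is done for clamped corners in [4].

**Lemma 3.3.** $[\frac13,1]\subset\sigma(S)$.

*Proof.* The spectrum is closed, so it suffices to treat $t\in(\frac13,1)$ with $t\ne\frac12$. Put
$$\Sigma(u)=2\varepsilon(u)-t^{-1}(\operatorname{div}u)I,\qquad \varkappa=\frac{3t-1}{t-1}.$$
Then $\varkappa<0$ and $\varkappa\ne-1$.

*A wedge solution.* We use the Kolosov–Muskhelishvili representation [13]. For holomorphic functions $\varphi,\psi$ of $z=x_1+ix_2$, set
$$u_1+iu_2=\varkappa\varphi-z\overline{\varphi'}-\overline\psi,\qquad W=\varphi+z\overline{\varphi'}+\overline\psi .$$
Differentiation gives $\operatorname{div}u=2(\varkappa-1)\operatorname{Re}\varphi'$. For any unit vector $n$, written as a complex number, it also gives $\Sigma(u)n=-2i\,\partial_\tau W$ with $\tau=in$. Thus $\operatorname{div}\Sigma(u)=0$, and a ray on which $W=0$ is traction free.

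For $\xi>0$ take
$$\varphi=A_1z^{i\xi}+A_2z^{-i\xi},\qquad \psi=A_3z^{i\xi}+A_4z^{-i\xi}.$$
The choice $\overline{A_3}=-A_2+i\xi\overline{A_1}$ and $\overline{A_4}=-A_1-i\xi\overline{A_2}$ makes $W=0$ on $\vartheta=0$. The condition $u=0$ on $\vartheta=\theta$ then reads
$$\begin{pmatrix}1+\varkappa e^{-2\xi\theta}& i\xi(1-e^{2i\theta})\\ i\xi(1-e^{-2i\theta})&1+\varkappa e^{2\xi\theta}\end{pmatrix}\begin{pmatrix}A_1\\ \overline{A_2}\end{pmatrix}=0 .$$
The determinant is Williams' characteristic function [19] at an imaginary exponent:
$$(1+\varkappa)^2+4\varkappa\sinh^2(\xi\theta)+4\xi^2\sin^2\theta .$$
It is positive at $\xi=0$ and tends to $-\infty$, so it has a positive root.

A nonzero kernel vector at this root gives a solution with $|u|\le C$ and $|\nabla u|\le C/r$. The function $r\operatorname{div}u$ is periodic in $\log r$. It is not identically zero, because $\varphi'$ is not constant. If $d=3$, we use $(u_1,u_2,0)$, which has the same properties.

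*A singular sequence.* Let $\eta_j(x)=\chi(x)\chi_0(jr)$. Here $\chi\in C_c^\infty(B_0)$ equals one near the origin, and $\chi_0$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. The norms $\|\nabla\eta_j\|_0$ are bounded. We have $u_j=\eta_ju\in V$, and $q_j=\operatorname{div}u_j$ satisfies $\|q_j\|_0\to\infty$.

For $v\in V$, Poincaré's inequality on circular arcs ending on the clamped face gives $\|v/r\|_{L^2(\Omega\cap B_0)}\le C\|\nabla v\|_0$. Since $\int_\Omega\Sigma(u):\nabla(\eta_jv)=0$, we obtain
$$|a(u_j-t^{-1}Zq_j,v)|=\Big|\int_\Omega\Sigma(u_j):\nabla v\Big|\le C\int_\Omega|\nabla\eta_j|\Big(|\nabla v|+\frac{|v|}{r}\Big)\le C|v|_a .$$
Hence $q_j-t^{-1}Sq_j$ is bounded in $L^2(\Omega)$ while $q_j$ is not. Therefore $t\in\sigma(S)$. ∎

## 4. Rigidity analysis

### 4.1. Harmonic approximation

Let $\mathcal H$ consist of the restrictions to $\Omega$ of functions harmonic near $\overline\Omega$. For an open ball $B$ centered on $\partial\Omega$, let $\mathcal W_B$ consist of the restrictions to $\Omega$ of functions in $C_c^\infty(\Omega\cup B)$. The latter functions vanish near $\partial\Omega\setminus B$. The next proof uses the duality between approximation and unique continuation due to Lax [7] and Malgrange [11].

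**Lemma 4.1.** *The space $\mathcal H+\mathcal W_B$ is dense in $H^2(\Omega)$.*

*Proof.* Let $F\in H^2(\Omega)^*$ annihilate both spaces. Then $\phi\mapsto F(\phi|_\Omega)$ is a distribution in $H^{-2}(\mathbb R^d)$ supported in $\partial\Omega\setminus B$. Its Newtonian potential $U$ belongs to $L^2_{\rm loc}(\mathbb R^d)$.

A fundamental solution with pole outside $\overline\Omega$ belongs to $\mathcal H$, so $U=0$ outside $\overline\Omega$. Moreover, $U$ is harmonic in the connected open set $\Omega\cup B$, which meets the exterior of $\overline\Omega$. Thus $U=0$ in $\Omega$. Since $\partial\Omega$ has Lebesgue measure zero, $U=0$ in $\mathbb R^d$. So $F$ vanishes on smooth functions, and $F=0$. ∎

Let $G\subset C^\infty(\overline\Omega)$ be finite-dimensional and let $0<\delta\le1$. Applying the lemma to a basis, we find $f,w,e\in C^\infty(\overline\Omega)$, depending linearly on $g\in G$, such that
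$$f=g+w+e,\qquad f\in\mathcal H,\qquad w\in\mathcal W_B,\qquad \|e\|_2\le\delta\|g\|_2 . \tag{4.1}$$
We have no useful bound on $f$ or $w$. The estimates below are arranged so that none is needed.

The spaces $G$ will be spanned by concentrated functions. By Rademacher's theorem, for almost every $x^0\in\partial\Omega$ the sets $(\Omega-x^0)/\epsilon$ converge locally in measure to a tangent half-space $\Pi$. Given $g_*\in C_c^\infty(\mathbb R^d)$, put
$$g_\epsilon(x)=\epsilon^{2-d/2}g_*\big((x-x^0)/\epsilon\big). \tag{4.2}$$
Then $\|g_\epsilon\|_1\to0$. The integral over $\Omega$ of any quadratic form in $\nabla^2g_\epsilon$ converges to the corresponding integral for $g_*$ over $\Pi$.

We also use the following consequence of the spectral theorem. If $(Sq,q)<t\|q\|_0^2$ for all nonzero $q$ in a $k$-dimensional space, then the spectral subspace of $S$ for $(-\infty,t)$ has dimension at least $k$. The same holds for the opposite inequality and $(t,\infty)$.

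### 4.2. The clamped boundary

**Proposition 4.2.** *If (D) fails, the spectral subspace of $S$ for $(-\infty,\frac13)$ is infinite-dimensional.*

*Proof.* Choose coordinates in which the clamped face of the junction lies in $H=\{y=0\}$, where $y=x_d$. Choose a ball $B$ centered on this face with $B\cap\partial\Omega\subset\Gamma_D\cap H$.

*Two boundary identities.* For $\phi\in C^\infty(\overline\Omega)$ define
$$u_\phi=y\nabla\phi,\qquad T_\phi=2\varepsilon(u_\phi)-(3\phi_y+2y\Delta\phi)I .$$
Since $2\varepsilon(u_\phi)=2y\nabla^2\phi+e_d\otimes\nabla\phi+\nabla\phi\otimes e_d$, we have $\operatorname{div}T_\phi=-(\Delta\phi)e_d$. Hence, for $v\in H^1(\Omega)^d$,
$$\rho_\phi(v):=\int_\Omega\big(T_\phi:\nabla v-v_d\,\Delta\phi\big)=\int_{\partial\Omega}T_\phi n\cdot v,\qquad |\rho_\phi(v)|\le C\|\phi\|_2\|v\|_1 . \tag{4.3}$$

Next consider the quadratic form
$$N(\phi)=\int_\Omega\Big(2|\varepsilon(u_\phi)|^2-3\phi_y^2-2y^2(\Delta\phi)^2-6y\,\phi_y\Delta\phi\Big),$$
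which is bounded in the $H^2(\Omega)$ norm. From
$$2|\varepsilon(u_\phi)|^2=2y^2|\nabla^2\phi|^2+4y\,\nabla\phi_y\cdot\nabla\phi+|\nabla\phi|^2+\phi_y^2$$
one checks that the integrand of $N$ is the divergence of
$$2y^2\big(\nabla^2\phi\,\nabla\phi-\Delta\phi\,\nabla\phi\big)+y\big(|\nabla\phi|^2e_d-2\phi_y\nabla\phi\big).$$
This field vanishes on $H$. Functions in $\mathcal W_B$ vanish near every boundary point outside $H$, so
$$N(\phi+w)=N(\phi)\qquad\forall w\in\mathcal W_B. \tag{4.4}$$

*Negative directions of $N$.* The set $\Gamma_D\setminus H$ is nonempty and relatively open. It therefore contains infinitely many points $x^0$ with a tangent half-space. At such a point choose orthonormal coordinates $(x',s)$ with $\Pi=\{s>0\}$. In (4.2) take $g_*=\omega(x')\beta(s)$, where $\omega\ne0$ and $\beta(0)\beta'(0)>0$. Integration by parts in $x'$ gives
$$\int_\Pi\big(|\nabla^2g_*|^2-(\Delta g_*)^2\big)=2\|\nabla\omega\|_{L^2}^2\int_0^\infty(\beta'^2+\beta\beta'')\,ds=-2\|\nabla\omega\|_{L^2}^2\,\beta(0)\beta'(0)<0 .$$
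As $\epsilon\to0$, $N(g_\epsilon)$ tends to $2(x_d^0)^2$ times this number, and $x_d^0\ne0$.

Fix $k$, and use $k$ distinct points with disjoint supports. We obtain a $k$-dimensional space $G$ and a constant $c_G>0$ such that
$$N(g)\le-c_G\|g\|_2^2,\qquad \operatorname{supp}g\cap\partial\Omega\subset\Gamma_D\qquad\forall g\in G .$$

*Trial pressures.* Take $f=g+w+e$ as in (4.1) and set $q=3f_y$. From here on, constants do not depend on $\delta$.

The tensors $T_g$ and $T_w$ vanish on $\partial\Omega\setminus\Gamma_D$, so $\rho_g=\rho_w=0$ on $V$. Since $f$ is harmonic,
$$a(u_f,v)-(q,\operatorname{div}v)=\rho_f(v)=\rho_e(v)\qquad\forall v\in V .$$
Let $z\in V$ solve $a(z,v)=\rho_e(v)$ for all $v\in V$. Then $|z|_a\le C\delta\|g\|_2$, and $(q,\operatorname{div}v)=a(u_f-z,v)$ on $V$. By (2.2),
$$(Sq,q)\le|u_f-z|_a^2 .$$
The field $u_w=y\nabla w$ vanishes on all of $\partial\Omega$. Thus $a(z,u_w)=\rho_e(u_w)=0$ by (4.3). Harmonicity and (4.4) also give
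$$|u_f|_a^2-\tfrac13\|q\|_0^2=N(f)=N(g+e).$$
The uncontrolled function $w$ therefore drops out:
$$(Sq,q)-\tfrac13\|q\|_0^2\le N(g+e)-2a(u_{g+e},z)+|z|_a^2\le(-c_G+C\delta)\|g\|_2^2 .$$
For small $\delta$ the right side is negative whenever $g\ne0$. In particular, the linear map $g\mapsto q$ is injective. Its range has dimension $k$, and $k$ was arbitrary. ∎

### 4.3. The free boundary

**Proposition 4.3.** *If (N) fails, the spectral subspace of $S$ for $(1,\infty)$ is infinite-dimensional.*

*Proof.* Here $d=3$. Choose coordinates in which the free face of the junction has normal $e_3$. Choose a ball $B$ centered on this face and meeting $\partial\Omega$ only in it.

For smooth $\phi$ put $v_\phi=(\partial_1\phi,\partial_2\phi,-\partial_3\phi)$. Then (3.1) and (3.2) give
$$|v_\phi|_a^2-\|\operatorname{div}v_\phi\|_0^2=\|\Delta\phi\|_0^2-4D(v_\phi),\qquad D(v_{\phi+w})=D(v_\phi)\quad\forall w\in\mathcal W_B. \tag{4.5}$$

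Since (N) fails, infinitely many points of $\Gamma_N$ have a tangent half-space whose normal is not $\pm e_3$. The form $D(v_\phi)$ is invariant under rotations about $e_3$. At such a point we may therefore assume $\Pi=\{x_1>bx_3\}$ for some $b\in\mathbb R$. Take $g_*=\beta(x_1-bx_3)\,\omega(x_2,x_3)$, where $\omega\ne0$ and $\beta(0)\beta'(0)>0$. Then
$$\int_\Pi\big(\partial_1^2g_*\,\partial_2^2g_*-(\partial_1\partial_2g_*)^2\big)=\|\partial_2\omega\|_{L^2}^2\,\beta(0)\beta'(0)>0 .$$
As before, for any $k$ we obtain a $k$-dimensional space $G$ and a constant $c_G>0$ such that
$$D(v_g)\ge c_G\|g\|_2^2,\qquad \operatorname{supp}g\cap\partial\Omega\subset\Gamma_N\qquad\forall g\in G.$$

Apply (4.1), and set $v=v_{g+w}\in V$ and $q=\operatorname{div}v$. Since $\Delta(g+w)=-\Delta e$, (4.5) yields
$$|v|_a^2-\|q\|_0^2\le(C\delta^2-4c_G)\|g\|_2^2 .$$
For small $\delta$ this is negative whenever $g\neq0$. Thus $g\mapsto q$ is injective, and (2.2) gives $(Sq,q)\ge\|q\|_0^4/|v|_a^2>\|q\|_0^2$. ∎

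For harmonic $\phi$, the fields $u_\phi$ and $v_\phi$ are Boussinesq's half-space solutions at $\lambda=-3\mu$ and $\lambda=-\mu$, respectively.

### 4.4. Localization

**Lemma 4.4.** *If (D) holds locally, then $\sigma_{\rm ess}(S)\subset[\frac13,\infty)$. If (N) holds locally, then $\sigma_{\rm ess}(S)\subset[0,1]$.*

*Proof.* Cover $\overline\Omega$ by finitely many of the neighborhoods $U_i$. Choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_i\chi_i^2=1$ on $\overline\Omega$. For $t\in\sigma_{\rm ess}(S)$ take unit vectors $q_j\rightharpoonup0$ with $(S-t)q_j\to0$.

Suppose that $\Gamma_D\cap U_i$ lies in a hyperplane $H_i$. Put $v_{ij}=R_{H_i}(\chi_iq_j)$ and $v_j=\sum_i\chi_iv_{ij}\in V$. By Rellich's theorem, $v_{ij}\to0$ in $L^2(\Omega)$ as $j\to\infty$. Hence $\operatorname{div}v_j-q_j\to0$. The pointwise Cauchy–Schwarz inequality gives
$$|v_j|_a^2\le\sum_i|v_{ij}|_a^2+o(1)\le3+o(1).$$
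By (2.2), $t\ge\frac13$.

If (N) holds locally, put $v_j=Zq_j$, which tends to zero in $L^2(\Omega)$. Apply Lemma 3.2 to each $\chi_iv_j$ and sum over $i$. This gives $\|\operatorname{div}v_j\|_0^2\le|v_j|_a^2+o(1)$. In the limit, $t^2\le t$. ∎

### 4.5. Main theorem

**Theorem 4.5.** *Under Assumption J, the following hold for all $\lambda,\mu,\alpha>0$ and $s_0\ge0$.*

1. *$[c_{\rm cl},c_{\rm fr}]\subset\sigma(M)$.*
2. *$c_{\min}=c_{\rm cl}$ if and only if (D) holds. Otherwise the spectral subspace of $M$ for $(-\infty,c_{\rm cl})$ is infinite-dimensional.*
3. *$c_{\max}=c_{\rm fr}$ if and only if (N) holds. Otherwise the spectral subspace of $M$ for $(c_{\rm fr},\infty)$ is infinite-dimensional.*
4. *If (D) holds locally but not globally, the spectrum below $c_{\rm cl}$ is an infinite sequence of eigenvalues of finite multiplicity converging to $c_{\rm cl}$. The same holds for (N) and the spectrum above $c_{\rm fr}$.*
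5. *$\sigma(M)=[c_{\rm cl},c_{\rm fr}]$ if and only if $d=2$ and $\Gamma_D$ lies in a line.*

*Proof.* By Lemma 2.1 it suffices to argue for $S$. Part 1 is Lemma 3.3. Given part 1, part 2 follows from Lemma 3.1 and Proposition 4.2, and part 3 follows from Lemma 3.2 and Proposition 4.3.

In part 4, Lemma 4.4 shows that the spectrum beyond the threshold is discrete. Its spectral subspace is infinite-dimensional, and the threshold is the only possible accumulation point.

For part 5 it remains to show that (D) and (N) cannot both hold when $d=3$. If they did, some unit vector $b$ would be orthogonal to $n$ almost everywhere on $\partial\Omega$. Then $|\Omega|=\int_{\partial\Omega}(b\cdot x)(b\cdot n)=0$, which is impossible. ∎

**Remark 4.6.** A rectangle of any aspect ratio clamped on one side has spectrum $[c_{\rm cl},c_{\rm fr}]$. If an arbitrarily short segment of the opposite side is clamped as well, infinitely many eigenvalues appear below $c_{\rm cl}$.

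**Remark 4.7.** In [8], right inverses of the divergence are measured in the norm $\sqrt\mu\,|\cdot|_a$. The one of least norm is $ZS^{-1}$, so the best constant in (1.1) corresponds to $C_D^2=\mu/\min\sigma(S)$. This value is at least $3\mu$, with equality exactly under (D).

The continuous version of the drained modulus of [16] is $K_{\rm dr}=\lambda+\mu/\|S\|$. It is at most $\lambda+\mu$, with equality exactly under (N). For a square with one free side, the value fitted on a coarse mesh in [16, §4.1] is $\lambda+1.1\mu$.

**Remark 4.8.** The loss caused by a nearly flat clamped boundary is small, uniformly in the shape of the body. Suppose that $\Gamma_D$ lies in the graph $x_d=\phi(x')$ of a function on $\mathbb R^{d-1}$ with Lipschitz constant $\ell<1/\sqrt2$. The map $\Psi(x)=(x',x_d-\phi(x'))$ preserves volume. Test (2.2) with $R_H(q\circ\Psi^{-1})\circ\Psi$, where $H=\{x_d=0\}$. The chain rule adds to the gradient a rank-one term of norm at most $\sqrt2\,\ell\|q\|_0$. Hence
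$$S\ge\Big(\frac{1-\sqrt2\,\ell}{\sqrt3+2\ell}\Big)^2 .$$

## 5. The state equation and the optimal control problem

### 5.1. The best scalar storage coefficient

Let $X=L^2(0,T;L^2(\Omega))$, and let $A=-\kappa_p\Delta$ with zero Dirichlet data. With zero body force and zero initial state, a source $m\in X$ produces the pressure $p=\mathcal Gm$ solving
$$M\dot p+Ap=m,\qquad p(0)=0 .$$
For $c>0$, let $\mathcal G_cm$ solve the heat equation obtained by replacing $M$ with $c$. Define $E_c:X\to X$ by
$$E_cf=\dot w,\qquad c\dot w+Aw=(c-M)f,\qquad w(0)=0 .$$
Integrating the two state equations in time shows that $\mathcal G-\mathcal G_c=E_c\mathcal G$.

The same operator propagates the error in the time-continuous fixed-stress iteration
$$c\,\dot p^{k+1}+Ap^{k+1}=m+(c-M)\dot p^k,\qquad p^k(0)=0,\qquad c=s_0+L,$$
where $L$ is the stabilization parameter. A time-discrete version of this iteration appears in [3], and the interpretation of fixed-stress splitting as a Richardson iteration is from [17].

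**Proposition 5.1.** *Let $\varrho(c)=\max\{|1-c_{\min}/c|,\ |1-c_{\max}/c|\}$. For all $T,\kappa_p>0$ and $k\ge1$,*
$$\|E_c^k\|=\varrho(c)^k,\qquad \sup_{m\ne0}\frac{\|\mathcal Gm-\mathcal G_cm\|_X}{\|\mathcal Gm\|_X}=\varrho(c).$$
*Under Assumption J,*
$$\min_{c>0}\varrho(c)\ \ge\ \varrho_*:=\frac{\alpha^2\mu}{s_0(\lambda+\mu)(\lambda+3\mu)+\alpha^2(\lambda+2\mu)} .$$
*Equality holds if and only if $d=2$ and $\Gamma_D$ lies in a line. In that case the unique minimizer is $c_*=s_0+L_*$, where*
$$L_*=\frac{\alpha^2(\lambda+2\mu)}{(\lambda+\mu)(\lambda+3\mu)} .$$

*Proof.* We have $\varrho(c)=\|I-M/c\|$. Testing the equation for $w$ with $\dot w$ gives $\|E_c\|\le\varrho(c)$.

By causality, the norm of $E_c^k$ on $(0,T)$ is at least its norm on $(0,\epsilon)$ for $\epsilon<T$. Rescaled to $(0,1)$, the operator $E_c$ on $(0,\epsilon)$ becomes $K_\epsilon(I-M/c)$. Here $K_\epsilon F=\dot w$, where $\dot w+\epsilon c^{-1}Aw=F$ and $w(0)=0$.

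The operators $K_\epsilon$ are contractions. They converge to the identity on functions with values in a finite span of eigenfunctions of $A$, and hence strongly. It follows that $\|E_c^k\|\ge\|(I-M/c)^k\|=\varrho(c)^k$.

The range of $\mathcal G$ contains $C_c^\infty((0,T)\times\Omega)$ and is therefore dense in $X$. This gives the second identity.

Finally, $\varrho$ has its unique minimum at $c=(c_{\min}+c_{\max})/2$, with value $(c_{\max}-c_{\min})/(c_{\max}+c_{\min})$. Parts 1 and 5 of Theorem 4.5 complete the proof. ∎

Note that $\varrho_*\le\mu/(\lambda+2\mu)<\frac12$, with equality in the first inequality at zero storage.

### 5.2. Controls computed from the heat equation

**Corollary 5.2.** *Under Assumption J, let $d=2$ and let $\Gamma_D$ lie in a line. Let $\mathcal M\subset X$ be closed and convex with $0\in\mathcal M$, and let $p_C\in X$ and $\gamma>0$. Let $\widehat m$ minimize*
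$$\tfrac12\|\mathcal Gm-p_C\|_X^2+\tfrac\gamma2\|m\|_X^2$$
*over $\mathcal M$, and let $\widetilde m$ solve the same problem with $\mathcal G_{c_*}$ in place of $\mathcal G$. Then*
$$\Big(\|\mathcal G(\widetilde m-\widehat m)\|_X^2+\gamma\|\widetilde m-\widehat m\|_X^2\Big)^{1/2}\le\frac{2\varrho_*}{1-\varrho_*}\|p_C\|_X\le\frac{2\mu}{\lambda+\mu}\|p_C\|_X .$$

*Proof.* Put $e=\widetilde m-\widehat m$, $\widetilde p=\mathcal G_{c_*}\widetilde m$ and $E=E_{c_*}$. Adding the two variational inequalities gives
$$\|\mathcal Ge\|_X^2+\gamma\|e\|_X^2\le(E\mathcal G\widetilde m,\mathcal Ge)_X+(\widetilde p-p_C,E\mathcal Ge)_X .$$
Testing the variational inequality for $\widetilde m$ with $0$ gives $(\widetilde p-p_C,\widetilde p)_X\le0$. Hence both $\|\widetilde p\|_X$ and $\|\widetilde p-p_C\|_X$ are at most $\|p_C\|_X$. Since $\widetilde p=(I-E)\mathcal G\widetilde m$ and $\|E\|=\varrho_*$, we also have $\|\mathcal G\widetilde m\|_X\le\|p_C\|_X/(1-\varrho_*)$. The Cauchy–Schwarz inequality now gives the estimate. ∎

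The corollary concerns pressure tracking only. It allows box constraints containing zero and localized actuators, and its constant does not depend on $\Omega$, $T$, $\kappa_p$ or $\gamma$.

## 6. Finite element discretization

### 6.1. The discrete effective mass

Let $\Omega$ be a polygon or polyhedron, with shape-regular simplicial meshes resolving $\Gamma_D$. We use the spaces of [8]: continuous quadratics $V_h\subset V$, continuous linears $Q_{T,h}$, and $Q_h=Q_{T,h}\cap H_0^1(\Omega)$.

Let $\Pi_h$ and $P_h$ be the $L^2$ projections onto $Q_{T,h}$ and $Q_h$. Let $Z_h$ be the Galerkin approximation of $Z$ in $V_h$. The computation in Lemma 2.1 shows that the discrete effective mass of [8] is
$$M_h=P_h\Phi(S_h)|_{Q_h},\qquad S_h=\Pi_h\operatorname{div}Z_h\Pi_h .$$
The last assertion below parallels the upper semicontinuity of inf-sup constants in [2].

**Proposition 6.1.** *For every $c\in\sigma(M)$, $\operatorname{dist}(c,\sigma(M_h))\to0$ as $h\to0$. Moreover,*
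$$\lim_{h\to0}\max\sigma(M_h)=c_{\max},\qquad \limsup_{h\to0}\min\sigma(M_h)\le c_{\min}.$$

*Proof.* We have $0\le S_h\le\|S\|$, so $M_h\le c_{\max}$. Céa's lemma gives $S_h\to S$ strongly, and hence $\Phi(S_h)\to M$ strongly.

Given $c\in\sigma(M)$ and $\delta>0$, choose a unit vector $q$ with $\|(M-c)q\|_0<\delta$. Then $P_hq\to q$ and $(M_h-c)P_hq\to(M-c)q$. Since $M_h$ is self-adjoint, $\operatorname{dist}(c,\sigma(M_h))<\delta$ for small $h$. All assertions follow. ∎

The next proof is Verfürth's argument [18], applied with the right inverse of Lemma 3.1.

**Proposition 6.2.** *Let $d=2$ and let $\Gamma_D$ lie in a line $H$. Then*
$$M_h\ge s_0+\frac{\alpha^2}{\lambda+C_*\mu},$$
*where $C_*$ depends only on the smallest angle of the mesh, and not on $\Omega$ or $\Gamma_D$.*

*Proof.* All constants in this proof depend only on the smallest angle, and $h$ denotes the local mesh size. For $q\in Q_{T,h}$ put
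$$\|q\|_*=(S_hq,q)^{1/2}=\sup_{0\ne v_h\in V_h}\frac{(q,\operatorname{div}v_h)}{|v_h|_a}.$$
For an edge $e$, let $b_e$ be its quadratic bubble and $t_e$ a unit tangent. The field
$$v_h=-\sum_{e\not\subset H}|e|^2(\partial_{t_e}q)\,b_e\,t_e$$
belongs to $V_h$ and has zero normal component on $\partial\Omega$. Every triangle has at least two edges not contained in $H$. Integration by parts and scaling therefore give
$$(q,\operatorname{div}v_h)\ge C^{-1}\|h\nabla q\|_0^2,\qquad |v_h|_a\le C\|h\nabla q\|_0 .$$
Hence $\|h\nabla q\|_0\le C\|q\|_*$.

Now let $v=R_Hq|_\Omega$. Take its Scott–Zhang interpolant [14], preserving the zero values on $\Gamma_D$. Add normal edge bubbles on $\Gamma_N$, as in the usual flux correction [5], so that the resulting field $I_hv\in V_h$ satisfies $\int_e(v-I_hv)\cdot n=0$ on every boundary edge. The standard local estimates give
$$\|\nabla I_hv\|_0+\|h^{-1}(v-I_hv)\|_0+\|h^{-1/2}(v-I_hv)\|_{L^2(\partial\Omega)}\le C\|\nabla v\|_0\le C\|q\|_0 .$$
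With $\bar q_e$ the mean of $q$ on $e$, we obtain
$$\begin{aligned}\|q\|_0^2&=(q,\operatorname{div}I_hv)-(\nabla q,v-I_hv)+\sum_{e\subset\partial\Omega}\int_e(q-\bar q_e)(v-I_hv)\cdot n\\&\le C\big(\|q\|_*+\|h\nabla q\|_0\big)\|q\|_0 .\end{aligned}$$
Thus $S_h\ge1/C_*$ on $Q_{T,h}$. Since $Q_h\subset Q_{T,h}$, it follows that $M_h\ge\Phi(1/C_*)$. ∎

### 6.2. The square clamped on one side

The eigenvalue computation in [8, §6.2] uses the unit square clamped on one side, with $\mu=\alpha=1$ and $s_0=0$. By Theorem 4.5,
$$\sigma(M)=\Big[\frac1{\lambda+3},\ \frac1{\lambda+1}\Big].$$

| $\lambda$ | $\min\sigma(M_h)$ on the $8\times8$ mesh, from [8] | exact $c_{\min}$ | exact $c_{\max}$ |
|---|---|---|---|
| $1$ | $2.9595\times10^{-1}$ | $2.5000\times10^{-1}$ | $5.0000\times10^{-1}$ |
| $10^2$ | $9.7625\times10^{-3}$ | $9.7087\times10^{-3}$ | $9.9010\times10^{-3}$ |
| $10^4$ | $9.9976\times10^{-5}$ | $9.9970\times10^{-5}$ | $9.9990\times10^{-5}$ |

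At $\lambda=1$ the discrete value exceeds the continuous coercivity constant by about 18%. By Proposition 6.1, the discrete eigenvalues become dense in the whole interval under refinement, and the smallest has upper limit at most $1/(\lambda+3)$. Proposition 6.2 bounds it from below. We have not proved that it converges to $1/(\lambda+3)$.

## References

1. S. Bauer, P. Neff, D. Pauly, G. Starke, Dev-Div- and DevSym-DevCurl-inequalities for incompatible square tensor fields with mixed boundary conditions, *ESAIM Control Optim. Calc. Var.* 22 (2016), 112–133.
2. C. Bernardi, M. Costabel, M. Dauge, V. Girault, Continuity properties of the inf-sup constant for the divergence, *SIAM J. Math. Anal.* 48 (2016), 1250–1271.
3. M. Borregales, K. Kumar, F. A. Radu, C. Rodrigo, F. J. Gaspar, A partially parallel-in-time fixed-stress splitting method for Biot's consolidation model, *Comput. Math. Appl.* 77 (2019), 1466–1478.
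4. M. Costabel, M. Crouzeix, M. Dauge, Y. Lafranche, The inf-sup constant for the divergence on corner domains, *Numer. Methods Partial Differential Equations* 31 (2015), 439–458; arXiv:1402.3659.
5. V. Girault, P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, 1986.
6. A. Kozhevnikov, The basic boundary value problems of static elasticity theory and their Cosserat spectrum, *Math. Z.* 213 (1993), 241–274.
7. P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, *Comm. Pure Appl. Math.* 9 (1956), 747–766.
8. J. J. Lee, Locking-free numerical methods for poroelasticity optimal control problems with minimal regularities, arXiv:2611.22585 (2026).
9. X. Liu, The inf-sup constant of the divergence on regular polygons, arXiv:2612.03840 (2026).
10. X. Liu, Verified two-sided bounds for the inf-sup constant of the divergence on planar polygons, arXiv:2611.31734 (2026).
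11. B. Malgrange, Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution, *Ann. Inst. Fourier* 6 (1956), 271–355.
12. S. G. Mikhlin, The spectrum of a family of operators in the theory of elasticity, *Russian Math. Surveys* 28:3 (1973), 45–88.
13. N. I. Muskhelishvili, *Some Basic Problems of the Mathematical Theory of Elasticity*, Noordhoff, 1953.
14. L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* 54 (1990), 483–493.
15. R. E. Showalter, Diffusion in poro-elastic media, *J. Math. Anal. Appl.* 251 (2000), 310–340.
16. E. Storvik, J. W. Both, K. Kumar, J. M. Nordbotten, F. A. Radu, On the optimization of the fixed-stress splitting for Biot's equations, arXiv:1811.06242 (2018).
17. E. Storvik, J. W. Both, J. M. Nordbotten, F. A. Radu, The fixed-stress splitting scheme for Biot's equations as a modified Richardson iteration: implications for optimal convergence, in *Numerical Mathematics and Advanced Applications ENUMATH 2019*, Springer, 2021.
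18. R. Verfürth, Error estimates for a mixed finite element approximation of the Stokes equations, *RAIRO Anal. Numér.* 18 (1984), 175–182.
19. M. L. Williams, Stress singularities resulting from various boundary conditions in angular corners of plates in extension, *J. Appl. Mech.* 19 (1952), 526–528.
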